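\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Cr}{\mathcal{C}_\rho}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newenvironment{pf}{\noindent{\sc Proof:} }{\hfill$\square$\medskip}

\title{\bf Shortest Paths between Grid-Uniform Copulas: Sharp Bounds on the Number of Rectangle Exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rectangle exchanges are the four-cell mass transfers with which Kuschinski and Jara explore the space of grid-uniform copulas. We study how many of them are needed. On any $m_1\times m_2$ grid, every two copulas are joined by at most $(m_1-1)(m_2-1)$ exchanges. This is the dimension of the space, and almost every pair needs that many. In $d\ge3$ dimensions, on the equally spaced grid with $m\ge2$ intervals per axis, exchanges do not connect the space, contrary to a theorem of Kuschinski and Jara. On that grid, the largest distance between copulas with density at least $\delta\in(0,1)$ is of order $m^d+m\log(1/\delta)$, with constants depending only on $d$. If one side of the rectangle may be oblique to the axes, the largest distance again equals the dimension, for every grid and every $d$. For fixed marginals and hyper-parameters, the corresponding Metropolis sampler first satisfies a Doeblin bound with respect to the posterior after exactly that many iterations.
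\end{abstract}

\section{Introduction}

A Bayesian analysis of dependence needs a way of moving through a space of copulas without disturbing their marginals. For copulas whose density is constant on the cells of a grid, this space is a polytope of non-negative arrays with prescribed one-way margins. \cite{kj} explore it by rectangle exchanges, which move an equal mass from two opposite corners of an axis-parallel rectangle to the other two corners. Their Theorem~2 states that finitely many exchanges join any two copulas on the same grid, in any dimension. The proof is written for two dimensions, and no bound on the number of exchanges is stated.

There is a natural benchmark for that number. If the polytope has dimension $N$, fewer than $N$ steps along a finite set of directions reach only a null set. The difference of two copulas is always a linear combination of $N$ rectangles, but performing those exchanges in turn may make some masses negative. The question is how many additional steps are forced by non-negativity.

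In two dimensions, rectangles are the basic moves for contingency tables \citep{ds}. They are used for real-valued couplings by \cite{prr}, and for doubly stochastic matrices by \cite{cds}. If cycles of all lengths are allowed as moves, a sign-compatible decomposition gives a path of at most $N$ steps \citep{rock}; see \cite{bdfm} for such paths in transportation polytopes. This argument is not available for rectangles, because a path may have to fill a cell that is empty at both of its ends. \citet[Theorem 3.15]{sw} bound the diameter for integer tables by simulating each long cycle with basic moves, which gives order $m^3$ steps on an $m\times m$ grid. Uncrossing both arrays to the north-west corner solution, in the manner of \cite{hoffman}, takes up to about $2N$ steps. \cite{dlm} prove a local minorization for an iterate of a related Metropolis kernel, but do not determine the smallest such iterate. We know of no earlier determination of the exact diameter.

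In higher dimensions two families of moves must be distinguished. Swapping one coordinate between two arbitrary cells is a classical move for tables with fixed one-way margins \citep[see][]{dobra}. A rectangle exchange is the special case in which the two cells differ in only two coordinates. \cite{st} show that the ideal of this smaller family has additional minimal primes, so a failure of connectivity is implicit in their work. Their results do not address the lengths of paths.

In this paper we prove that non-negativity forces no additional steps for the larger family. Its diameter is exactly $N$, on every grid and in every dimension. This settles the question for bivariate rectangle exchanges, since the two families then coincide. The proof uses Brouwer's theorem to assign to each cell a time before which it only gains mass and after which it only loses mass. For rectangle exchanges in $d\ge3$ dimensions, on the equally spaced grid with $m\ge2$ intervals per axis, we give a counterexample to Theorem~2 of \cite{kj}. We then show that the copulas on that grid with density at least $\delta\in(0,1)$ have diameter of order $m^d+m\log(1/\delta)$, for fixed $d$.

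Section 2 contains the exact diameter, and Section 3 the results for three or more dimensions. Consequences for posterior simulation are derived in Section 4. Section 5 works out two small examples, and Section 6 discusses what remains open.

\section{Paths between grid-uniform copulas}

\subsection{Definition}

Let $d\ge2$, and let $\rho$ be a grid that divides the $i$th axis of $[0,1]^d$ into $m_i\ge2$ intervals of positive length. We index its cells by $\Omega=\prod_{i=1}^d\{1,\ldots,m_i\}$. An \emph{array} is a real function on $\Omega$, and $e_x$ is the indicator of the cell $x$. Inequalities between arrays hold cell by cell. The \emph{slice} $(i,a)$ is the set $\{x:x_i=a\}$, and the \emph{margins} of an array are its sums over slices.

We identify a $\rho$-uniform copula with the array of its cell probabilities. The space $\Cr$ of these copulas consists of the non-negative arrays whose margins are the lengths of the intervals. Let $L$ be the linear space of arrays with zero margins. The independence copula $U$ is positive in every cell, so $\Cr$ is a polytope of dimension
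$$
N=\dim L=\prod_{i=1}^d m_i-\sum_{i=1}^d(m_i-1)-1 .
$$
Null sets refer to $N$-dimensional Lebesgue measure on $\Cr$. We write $h(x,y)$ for the number of coordinates in which two cells differ, and $x^{i\to a}$ for the cell obtained from $x$ by setting its $i$th coordinate to $a$.

\begin{definition}{\bf (Moves and exchanges)}
Let $\cS$ be the set of arrays
$$
b=e_{x^{i\to y_i}}+e_{y^{i\to x_i}}-e_x-e_y,\qquad x_i\ne y_i,\quad h(x,y)\ge2,
$$
and let $\cR$ be the subset with $h(x,y)=2$. A step $X\mapsto X+\epsilon b$ between non-negative arrays, with $\epsilon\ge0$, is an oblique exchange if $b\in\cS$, and a rectangle exchange if $b\in\cR$.
\end{definition}

Both sets of moves lie in $L$ and are closed under change of sign, and they coincide when $d=2$. The four cells of a move in $\cS$ form a rectangle with one side parallel to an axis. For a move in $\cR$ both sides are parallel to axes, as in \cite{kj}. We denote by $\dist_\cS(X,Y)$ and $\dist_\cR(X,Y)$ the least number of exchanges of each kind leading from $X$ to $Y$, with value $\infty$ if there is no path.

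\begin{definition}{\bf (Unimodal path)}
A sequence of arrays $X_0,\ldots,X_n$ is unimodal if, in each cell, every step that increases the mass precedes every step that decreases it.
\end{definition}

A unimodal sequence satisfies $X_k\ge\min\{X_0,X_n\}$, so it is non-negative whenever its ends are.

\subsection{Scheduling the exchanges}

Think of an array $t$ as giving the time $t(x)$ at which the mass of the cell $x$ should peak. A move must be performed after the peaks of the cells it takes from, and before the peaks of the cells it adds to. The time available for the move $b$ is therefore
$$
w_b(t)=\max\Big\{0,\ \min_{x:\,b(x)>0}t(x)-\max_{x:\,b(x)<0}t(x)\Big\}.
$$
The first lemma shows that it is enough to have one available move for each schedule.

\begin{lemma}\label{schedule}
Let $V$ be a linear subspace of $L$ and let $\cB\subseteq\cS\cap V$. Suppose that for every non-zero $t\in V$ there is $b\in\cB$ with $w_b(t)>0$. Then any non-negative arrays $X$ and $Y$ with $Y-X\in V$ are joined by a unimodal path of exchanges whose moves are linearly independent elements of $\cB$.
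\end{lemma}

\begin{pf}
We may assume that $\Delta=Y-X$ is non-zero. Define $F:V\to V$ by
$$
F(t)=\sum_{b\in\cB}w_b(t)\,b .
$$
This map is continuous, and $F(\lambda t)=\lambda F(t)$ for $\lambda\ge0$. If $w_b(t)>0$, then $\langle b,t\rangle\ge2w_b(t)$. Hence $\langle F(t),t\rangle\ge2\sum_b w_b(t)^2>0$ for $t\ne0$. By compactness of the unit sphere, there is $c>0$ such that $\langle F(t),t\rangle\ge c\|t\|^2$ on $V$.

We now solve $F(t)=\Delta$ by the standard argument for coercive maps. Fix $r>\|\Delta\|/c$, and let $Q$ be the nearest-point projection of $V$ onto its closed ball of radius $r$ about the origin. By Brouwer's theorem, $t\mapsto Q(t+\Delta-F(t))$ has a fixed point $t$ in that ball. If $\|t\|=r$, then $\Delta-F(t)$ is a non-negative multiple of $t$. This is impossible, since $\langle\Delta-F(t),t\rangle\le r\|\Delta\|-cr^2<0$. Thus $\|t\|<r$, and $F(t)=\Delta$.

It follows that $\Delta$ lies in the convex cone generated by the moves with $w_b(t)>0$. By Carath\'eodory's theorem for cones,
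$$
\Delta=\sum_{k=1}^n\epsilon_kb_k,\qquad \epsilon_k>0,\quad w_{b_k}(t)>0,
$$
with $b_1,\ldots,b_n$ linearly independent. Choose numbers $\tau_k$ such that
$$
\max_{x:\,b_k(x)<0}t(x)<\tau_k<\min_{x:\,b_k(x)>0}t(x),
$$
and number the moves so that $\tau_1\le\cdots\le\tau_n$. If $b_k(x)>0$ and $b_l(x)<0$, then $\tau_k<t(x)<\tau_l$, and so $k<l$. The sequence $X_k=X+\sum_{j\le k}\epsilon_jb_j$ is therefore unimodal. In particular it is non-negative, and each of its steps is an exchange.
\end{pf}

\subsection{The exact number of exchanges}

We next verify the hypothesis of Lemma \ref{schedule} for the whole of $L$.

\begin{lemma}\label{available}
For every non-zero $t\in L$ there is $b\in\cS$ with $w_b(t)>0$.
\end{lemma}

\begin{pf}
Suppose that there is no such move. Let $t$ attain its maximum at the cell $p$ and its minimum at the cell $q$. Since $t$ is non-zero and sums to zero, $t(q)<t(p)$. We claim that for each axis $i$ there is a level $s_i\in(t(q),t(p))$ such that
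\begin{equation}\label{level}
x_i=p_i\ \text{ and }\ t(x)>s_i\quad\Longrightarrow\quad t(x^{i\to q_i})>s_i .
\end{equation}
If $t(x^{i\to q_i})=t(x)$ throughout the slice $(i,p_i)$, any level will do. Otherwise $p_i\neq q_i$. Because the slices $(i,p_i)$ and $(i,q_i)$ have the same sum, there is then a cell $z$ with $z_i=p_i$ and $t(z)<t(z^{i\to q_i})$. Take $s_i$ strictly between these two values. If (\ref{level}) failed at a cell $x$, then $x\ne z$ and
$$
b=e_x+e_{z^{i\to q_i}}-e_{x^{i\to q_i}}-e_z
$$
would belong to $\cS$. We would have $t>s_i$ on its positive cells and $t\le s_i$ on its negative cells, giving $w_b(t)>0$. This proves the claim.

Renumber the axes so that $s_1\ge\cdots\ge s_d$. Starting from $p$, where $t>s_1$, change the coordinates to those of $q$ in the order $1,\ldots,d$. By (\ref{level}) and induction, the value of $t$ exceeds $s_i$ after the $i$th change. The last change gives $t(q)>s_d$, a contradiction.
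\end{pf}

The two lemmas determine the diameter.

\begin{theorem}\label{exact}
For every $d\ge2$ and every grid $\rho$, the following hold.
\begin{itemize}
\item[(a)] Any $C,D\in\Cr$ are joined by a unimodal path of at most $N$ oblique exchanges, with linearly independent moves.
\item[(b)] For any countable set of directions in $L$ and any $C\in\Cr$, the copulas that can be reached from $C$ in fewer than $N$ steps along these directions form a null set.
\end{itemize}
In particular, on an $m_1\times m_2$ grid, $\dist_\cR(C,D)\le(m_1-1)(m_2-1)$, with equality for every $C$ and almost every $D$.
\end{theorem}

\begin{pf}
Part (a) follows from Lemmas \ref{schedule} and \ref{available}, with $V=L$ and $\cB=\cS$. The set in (b) is contained in countably many affine subspaces of dimension less than $N$. For $d=2$ we have $\cR=\cS$ and $N=(m_1-1)(m_2-1)$.
\end{pf}

Part (b) is the usual dimension count \citep[compare][]{bdfm}. The content of the theorem is that four-cell moves attain it for all pairs, including those on the boundary. No countable enlargement of the set of moves can save even one step in the worst case.

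The method also accommodates structural zeros. Let $d=2$, and regard a set $E$ of permitted cells as a bipartite graph on the rows and columns. Suppose that every cycle of length at least six has a chord, which is the criterion of \cite{oh} for basic moves to connect all tables on $E$ with equal margins. Let $V$ consist of the arrays in $L$ supported on $E$. Given a non-zero $t\in V$, direct each edge of $E$ from row to column if $t>0$ there, and from column to row otherwise. Each non-zero row or column of $t$ has entries of both signs, so there is a directed cycle. A shortest one has no chord, and hence has length four. It gives a move $b\in\cR\cap V$ with $w_b(t)>0$. By Lemma \ref{schedule}, any two copulas in $\Cr$ supported on $E$ are joined by at most $\dim V$ rectangle exchanges inside $E$.

\section{Rectangle exchanges in three or more dimensions}

Throughout this section $d\ge3$, and $\dist$ means $\dist_\cR$. Until Section \ref{unequal}, the grid has $m\ge2$ intervals of equal length on every axis. A copula $C$ then has density at least $\delta$ exactly when $C\ge\delta U=\delta m^{-d}$.

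\subsection{An isolated copula and a lower bound}

Write $\bar a=(a,\ldots,a)$, and let
$$
M=\frac1m\sum_{a=1}^m e_{\bar a},\qquad M_\delta=(1-\delta)M+\delta U .
$$
The copula $M$ is the grid-uniform version of the comonotone copula. For $C\in\Cr$ put $v_a(C)=1/m-C(\bar a)$. For every $i$, this is the total mass of the cells other than $\bar a$ in the slice $(i,a)$.

\begin{lemma}\label{lower}
\begin{itemize}
\item[(a)] If $b\in L$ is supported in one slice and $M+b\ge0$, then $b=0$. In particular, no rectangle exchange changes $M$.
\item[(b)] A rectangle exchange changes at most one of $v_1,\ldots,v_m$, and at most doubles it. Consequently, $\dist(M_\delta,U)\ge m\log_2(1/\delta)$ for $0<\delta<1$.
\end{itemize}
\end{lemma}

\begin{pf}
Let $b$ be supported in the slice $(i,a)$, with $M+b\ge0$. Then $b\ge0$ outside $\bar a$. Every cell $y\ne\bar a$ lies in a slice that misses $\bar a$. On that slice $b$ is non-negative and sums to zero, so $b(y)=0$. It follows that $b(\bar a)=0$ too. Since $d\ge3$, every move in $\cR$ is supported in a slice, and (a) follows.

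A slice contains only one diagonal cell, so an exchange changes at most one $v_a$. If it takes mass $\epsilon$ from $\bar a$, it also takes $\epsilon$ from another cell $y$ in a slice through $\bar a$. Hence $\epsilon\le C(y)\le v_a(C)$. The product $\prod_a v_a$ therefore at most doubles at each step. Finally, $v_a(M_\delta)=\delta v_a(U)>0$ for every $a$, so this product must grow by the factor $\delta^{-m}$.
\end{pf}

Part (a) is a counterexample to Theorem~2 of \cite{kj}. It also shows that exchanges on boxes of any dimension less than $d$ would not repair that theorem. Part (b) shows that the obstruction persists among strictly positive copulas.

\subsection{The order of the diameter}

We now construct paths that match the lower bound. We will repeatedly use the fact that a path can be scaled and carried out inside a larger array:
\begin{equation}\label{embed}
\dist(\lambda X+Z,\lambda Y+Z)\le\dist(X,Y),\qquad \lambda\ge0,\quad Z\ge0 .
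\end{equation}

\begin{lemma}\label{positive}
Let $B=A_1\times\cdots\times A_d\subseteq\Omega$. Two arrays with the same margins, both positive on $B$ and zero elsewhere, are joined by finitely many rectangle exchanges inside $B$.
\end{lemma}

\begin{pf}
Let $\psi:B\to\mathbb{R}$ be orthogonal to all the moves of $\cR$ inside $B$. For $a,a'\in A_i$, the difference $\psi(y^{i\to a})-\psi(y^{i\to a'})$ is unchanged when any one coordinate of $y\in B$ changes, so it does not depend on $y$. Thus $\psi$ is a sum of functions of one coordinate, and it is orthogonal to every array on $B$ with zero margins. The moves inside $B$ therefore span these arrays.

Write the difference of the two given arrays as $\sum_j\epsilon_jb_j$, with $\epsilon_j>0$ and moves inside $B$. Perform this list of exchanges $n$ times, with amounts $\epsilon_j/n$. The path stays within $O(1/n)$ of the segment between the two arrays, so it is non-negative for large $n$.
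\end{pf}

Fix a cell $o$. For each cell $x$, let $B_x=\prod_i\{o_i,x_i\}$. Let $u_x$ be the array of total mass 2 that is constant on $B_x$ and zero elsewhere, and put
$$
p_x=e_o+e_x,\qquad s_x=\sum_{i=1}^d e_{o^{i\to x_i}} .
$$

\begin{lemma}\label{local}
There is a constant $K$, depending only on $d$, such that for all $o$ and $x$,
\begin{align}
\dist(u_x+p_x,\ 2u_x)&\le K,\label{double}\\
\dist\big(s_x+e_x+(d-1)e_o,\ 2s_x\big)&\le K.\label{absorb}
\end{align}
\end{lemma}

\begin{pf}
In each line the two arrays have the same margins and are supported on $B_x$. Up to relabelling, they depend only on the set of coordinates in which $o$ and $x$ differ. It is therefore enough to find finite paths inside $B_x$. For (\ref{double}) this is Lemma \ref{positive}.

The arrays in (\ref{absorb}) are equal if $h(o,x)\le1$. Otherwise, both are positive at all the cells $y\in B_x$ with $h(o,y)=1$. A small exchange taking mass from two of these cells makes $o$ positive. A cell $y\in B_x$ with $h(o,y)=j\ge2$ can be made positive by a small exchange taking mass from two cells $y^{i\to o_i}$ and $y^{i'\to o_{i'}}$, each differing from $o$ in $j-1$ coordinates. By induction on $j$, and without emptying any cell, each array can be made positive on all of $B_x$. Lemma \ref{positive} then applies.
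\end{pf}

Call an array \emph{$\eta$-balanced} if it is non-negative and all its margins equal $\eta$. Define
$$
S_o=\sum_{i=1}^d\sum_{a=1}^m e_{o^{i\to a}},\qquad H_o=S_o+(d-1)m\,e_o .
$$
In the presence of a reserve $\eta H_o$, an $\eta$-balanced array can be dismantled or assembled at a constant cost per cell.

\begin{lemma}\label{convert}
If $Z$ is $\eta$-balanced, then $\dist(\eta H_o+Z,\ 2\eta S_o)\le K|\supp Z|$.
\end{lemma}

\begin{pf}
The total mass of $Z$ is $m\eta$, so
$$
\eta H_o+Z=\eta S_o+\sum_x Z(x)\big(e_x+(d-1)e_o\big).
$$
Since $Z(x)\le\eta$ and $s_x\le S_o$, we have $Z(x)s_x\le\eta S_o$. By (\ref{embed}) and (\ref{absorb}), the term indexed by $x$ can be replaced by $Z(x)s_x$ in at most $K$ exchanges, after which the term $\eta S_o$ is intact. Do this for each $x\in\supp Z$. As $Z$ is $\eta$-balanced, $\sum_xZ(x)s_x=\eta S_o$.
\end{pf}

\begin{theorem}\label{order}
Let $d\ge3$, $m\ge2$ and $0<\delta<1$, and let $\rho$ have $m$ equal intervals on each axis. There is a constant $K_d$, depending only on $d$, such that
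$$
\frac13\Big(m^d+m\log_2\frac1\delta\Big)\le
\sup_{\substack{C,D\in\Cr\\ C,D\ge\delta U}}\dist_\cR(C,D)
\le K_d\Big(m^d+m\log_2\frac1\delta\Big).
$$
Here the paths may pass through any copulas in $\Cr$.
\end{theorem}

\begin{pf}
The set $\{C\in\Cr:C\ge\delta U\}=\delta U+(1-\delta)\Cr$ has positive measure. By Theorem \ref{exact}(b), the supremum is at least $N=m^d-d(m-1)-1$. The binomial expansion of $(1+(m-1))^d$ gives $N\ge m^d/2$ for $d\ge3$. By Lemma \ref{lower}(b), the supremum is also at least $m\log_2(1/\delta)$. These two bounds give the left inequality.

For the right inequality, put
$$
\gamma=1+2(d-1)m,\qquad G=H_{\bar1}+2(d-1)m\sum_{a=2}^m e_{\bar a}.
$$
The array $H_{\bar1}$ has margin $\gamma$ on the slices $(i,1)$ and margin 1 on the others. Thus $G$ is $\gamma$-balanced, and $|\supp G|\le(d+1)m$. It suffices to join every copula $C\ge\delta U$ to the fixed copula $G/(m\gamma)$ within the stated order of exchanges. We do this in three stages.

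\emph{Stage 1: removing the dependence on $\delta$.} Each of the $dm$ slices contains a cell of mass at least $m^{-d}$. List one such cell for each slice as $x^1,\ldots,x^{dm}$, allowing repetitions. Take $o=x^1$ and $\lambda=1/(4dm^{d+1})$. The entries of $p_x$ and $u_x$ are at most 2, and $2dm\lambda=m^{-d}/2$. Hence
$$
\lambda\sum_jp_{x^j}\le C/2,\qquad \lambda\delta\sum_ju_{x^j}\le\delta U/2\le C/2,
$$
so that $C\ge\lambda\sum_j(\delta u_{x^j}+p_{x^j})$.

Consider the array $\theta u_x+(1+\delta-\theta)p_x$, with $\delta\le\theta<1$, and let $\theta'=\min\{2\theta,1\}$. This array is at least $(\theta'-\theta)(u_x+p_x)$. By (\ref{embed}) and (\ref{double}), at most $K$ exchanges replace $\theta$ by $\theta'$. Apply this repeatedly to each $x^j$, from $\theta=\delta$ to $\theta=1$. After at most $Kdm\lceil\log_2(1/\delta)\rceil$ exchanges we reach a copula $C'\ge\lambda\sum_ju_{x^j}$. If $x^j$ was chosen for the slice $(i,a)$, then $u_{x^j}\ge2^{1-d}e_{o^{i\to a}}$. Therefore $C'\ge2^{1-d}\lambda S_o$.

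\emph{Stage 2: creating a small copy of $G$.} Let $\eta_0=2^{-d}\lambda/\gamma$. Apply Lemma \ref{convert} in reverse, with $\eta=2^{-d}\lambda$ and $Z=\eta_0G$. In at most $K(d+1)m$ exchanges we reach a copula that is at least $\eta_0G$.

\emph{Stage 3: letting the copy grow.} Suppose that the current copula is $\eta G+R$ with $R\ge0$, where initially $\eta=\eta_0$. The remainder $R$ is $r$-balanced, with $r=1/m-\eta\gamma$. If $r=0$ we are done. Otherwise let $\theta=\min\{\eta,r\}$. The polytope of $\theta$-balanced arrays $Z\le R$ contains $\theta R/r$, so it has a vertex $Z$. At most $dm$ cells satisfy $0<Z(x)<R(x)$. Indeed, any larger set of cells supports a non-zero element of $L$, along which $Z$ could be moved in both directions. Consequently,
$$
|\supp Z|\le dm+|\supp R|-|\supp(R-Z)| .
$$
Since $\eta G\ge\theta H_{\bar1}$, two applications of Lemma \ref{convert} with $o=\bar1$ replace $Z$ by the $\theta$-balanced array $(\theta/\gamma)G$. This round changes $(\eta,R)$ into $(\eta+\theta/\gamma,R-Z)$, and it uses at most
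$$
K\big((2d+1)m+|\supp R|-|\supp(R-Z)|\big)
$$
exchanges.

Every round except the last multiplies $\eta$ by $1+1/\gamma$. Since $(1+1/\gamma)^\gamma\ge2$ and $\eta\le1$, there are at most $1+\gamma\log_2(1/\eta_0)=O_d(m\log m)$ rounds. The differences of support sizes add up to at most $m^d$. Stage 3 therefore uses at most $Km^d+O_d(m^2\log m)=O_d(m^d)$ exchanges. Adding the three stages gives the bound.
\end{pf}

\subsection{Unequally spaced grids}\label{unequal}

In three dimensions we can say exactly when the conclusion of Theorem~2 of \cite{kj} holds. The product structure found in the proof is that of the switchable sets of \cite{st}.

\begin{theorem}\label{three}
Let $d=3$ and let $\rho$ be any grid. Rectangle exchanges connect $\Cr$ if and only if no number $s\in(0,1)$ is the total length of a set of grid intervals on each of the three axes.
\end{theorem}

\begin{pf}
Suppose that sets of intervals $A_1,A_2,A_3$ have the same total length $s\in(0,1)$. Mix the conditional distributions of $U$ on $A_1\times A_2\times A_3$ and on $A_1^c\times A_2^c\times A_3^c$, with weights $s$ and $1-s$. The result is a copula. Cells in different blocks differ in all three coordinates, so every exchange acts within one block. Hence $U$ cannot be reached.

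Conversely, suppose that there is no such $s$. Among the copulas reachable from a given one, take one whose support $T$ is maximal. If $x,y\in T$ and $h(x,y)=2$, a small exchange shows that the other two corners of their rectangle are in $T$. Let $B=A_1\times A_2\times A_3$ be a maximal product set inside $T$, and let $y\in T\setminus B$.

Suppose that $y_i\notin A_i$ for exactly one $i$, so that $y=z^{i\to y_i}$ with $z\in B$. If $z'\in B$ differs from $z$ in one coordinate other than $i$, then $h(y,z')=2$, and so $(z')^{i\to y_i}\in T$. Repeating this shows that $y_i$ can be added to $A_i$, contrary to maximality. If $y_i\notin A_i$ for exactly two indices, completing the rectangle between $y$ and a nearest cell of $B$ gives a cell of the kind just excluded. Hence $y_i\notin A_i$ for all three indices.

The slices meeting $B$ thus contain no mass outside $B$. For each $i$, the mass of $B$ is therefore the total length of the intervals in $A_i$. By assumption this mass is 1, so $B=\Omega$. Every copula is thus joined to a positive one, and Lemma \ref{positive}, which does not use equal spacing, finishes the proof.
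\end{pf}

\section{Consequences for the MCMC algorithm}

Fix the marginal distributions and the hyper-parameters, and let $n_x\ge0$ be the number of transformed observations in the cell $x$. The posterior $\pi$ has density proportional to
$$
f(C)=\varphi(C)\prod_xC(x)^{n_x},
$$
where $\varphi$ is the prior density and $0^0=1$. We assume that $0<\varphi_-\le\varphi\le\varphi_+<\infty$ on $\Cr$. This holds for the flat prior and for the squared-$L_2$, CAR and ICAR priors of \cite{kj}.

For $\cB=\cR$ or $\cS$, let $P_\cB$ be the following kernel. A move $b\in\cB$ is drawn from a fixed distribution that gives every move positive probability. An amount $\epsilon$ is drawn uniformly from the interval $\{\epsilon\in\mathbb{R}:C+\epsilon b\ge0\}$. The candidate $C'=C+\epsilon b$ is accepted with probability $\alpha(C,C')=\min\{1,f(C')/f(C)\}$, taken to be 1 if $f(C)=0$. The kernel $P_\cR$ is the Metropolis update based on the proposal of \cite{kj}.

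The unimodality in Theorem \ref{exact} lets us control the acceptance probabilities, even though the likelihood may vanish on the boundary.

\begin{theorem}\label{mcmc}
Under the assumptions of this section, the following hold.
\begin{itemize}
\item[(a)] For every $d\ge2$ and every grid, there is $c>0$ such that $P_\cS^N(C,\cdot)\ge c\,\pi$ for all $C\in\Cr$. For $k<N$, the measure $P_\cS^k(C,\cdot)$ is singular with respect to $\pi$ for all $C$. When $d=2$, the same statements hold for $P_\cR$.
\item[(b)] For $d\ge3$ and $m\ge2$ equal intervals on each axis, $P_\cR$ is not uniformly ergodic, even over positive starting values. For every $k$,
$$
\lim_{\delta\downarrow0}\|P_\cR^k(M_\delta,\cdot)-\pi\|_{\rm TV}=1 .
$$
\end{itemize}
\end{theorem}

\begin{pf}
Singularity follows from Theorem \ref{exact}(b). Let $q$ be the smallest probability of a move. The interval of feasible amounts has length at most 1, so for measurable $A\subseteq\Cr$,
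$$
P_\cS(C,A)\ge q\sum_{b\in\cS}\int_{\{\epsilon:\,C+\epsilon b\in A\}}\alpha(C,C+\epsilon b)\,d\epsilon .
$$
Iterate this inequality $N$ times, and keep only the sequences $\beta=(b_1,\ldots,b_N)$ that are bases of $L$. For such a sequence, $(\epsilon_k)\mapsto D=C+\sum_k\epsilon_kb_k$ is an affine bijection onto $C+L$. Its Jacobian is at most $2^N$, because $\|b_k\|=2$. Therefore
$$
P_\cS^N(C,A)\ge(q/2)^N\int_A\sum_\beta\alpha_\beta(C,D)\,dD,
$$
where $\alpha_\beta(C,D)$ is the product of the acceptance probabilities along the path determined by $\beta$, or zero if that path leaves $\Cr$.

For each $D\in\Cr$, Theorem \ref{exact}(a) provides a unimodal path with independent moves. Since $\cS$ spans $L$, we can complete these moves to a basis $\beta$, using zero amounts for the added moves. Call the resulting path $C_0,\ldots,C_N$. At each step,
$$
\alpha(C_{k-1},C_k)\ge\frac{\varphi_-}{\varphi_+}\prod_{x:\,C_k(x)<C_{k-1}(x)}\left(\frac{C_k(x)}{C_{k-1}(x)}\right)^{n_x}.
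$$
If the cell $x$ ever decreases, unimodality makes its ratios telescope to $D(x)/\max_kC_k(x)\ge D(x)$. Otherwise it contributes $1\ge D(x)$. Thus
$$
P_\cS^N(C,A)\ge\left(\frac{q\varphi_-}{2\varphi_+}\right)^N\int_A\prod_xD(x)^{n_x}\,dD\ge c\,\pi(A),
$$
with $c>0$ independent of $C$ and $A$. This proves (a).

By Lemma \ref{lower}(b), the measure $P_\cR^k(M_\delta,\cdot)$ is concentrated on the set $\{C:v_1(C)\le2^k\delta/m\}$. As $\delta\downarrow0$, these sets decrease to a proper face of $\Cr$, which has posterior probability zero. This proves (b).
\end{pf}

Since $\pi$ is invariant, part (a) gives the Doeblin bound $\|P_\cS^k(C,\cdot)-\pi\|_{\rm TV}\le(1-c)^{\lfloor k/N\rfloor}$ from every starting value.

\section{Illustrations}

\subsection{A cell that must be filled and emptied}

On the equally spaced $3\times3$ grid, take $C=(e_{11}+e_{22}+e_{33})/3$ and $D=(e_{12}+e_{23}+e_{31})/3$. They are joined by the unimodal path
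$$
\frac13\begin{pmatrix}1&0&0\\0&1&0\\0&0&1\end{pmatrix}\longrightarrow
\frac13\begin{pmatrix}0&1&0\\1&0&0\\0&0&1\end{pmatrix}\longrightarrow
\frac13\begin{pmatrix}0&1&0\\0&0&1\\1&0&0\end{pmatrix}.
$$
Any exchange that changes $C$ fills two cells $(a,a')$ and $(a',a)$, and one of them is empty in $D$. Hence the paths in Theorem \ref{exact} cannot be required to be monotone in each cell.

\subsection{The trivariate Gaussian copula}

On the equally spaced $2\times2\times2$ grid, consider the Gaussian copula with common correlation $r\in(0,1)$. Each diagonal cell has the orthant probability $1/8+3\arcsin(r)/(4\pi)$, and the other six cells have equal masses. Its grid-uniform version is therefore $M_\delta$, with $\delta=(2/\pi)\arccos r$.

By Lemma \ref{lower}(b), at least $2\log_2(1/\delta)$ rectangle exchanges separate this copula from independence. This number diverges as $r\to1$, although the polytope has dimension 4. Three oblique exchanges suffice for every $r$. Each takes mass $(1-\delta)/8$ from both diagonal cells and gives it to one of the other three pairs of opposite cells.

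\section{Concluding remarks}

In two dimensions, rectangle exchanges have the smallest diameter that any countable family of directions can have. In three or more dimensions, with the same equal intervals on every axis, they leave the comonotone copula isolated and need logarithmically many steps to move away from its vicinity. Positive copulas remain connected, so these results do not contradict convergence of the original sampler from a fixed positive starting value. Drawing two cells without restriction and swapping one coordinate restores both the optimal diameter and uniform ergodicity, and each update still involves only four cells.

The constant in Theorem \ref{mcmc}(a) depends on the grid, the prior, the data and the move probabilities, and it is too small to give a useful mixing time. The proof of Theorem \ref{exact} rests on a fixed point, and we do not know whether a path of length at most $N$ can be found in polynomial time. Finally, Carath\'eodory's theorem may produce fractional amounts from integer data. We leave open whether $(m_1-1)(m_2-1)$ exchanges with integer amounts always join two $m_1\times m_2$ contingency tables with the same margins.

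\end{document}
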